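# Which Cross Terms Can the Steklov Trajectory Method Handle? A Classification for Quartics with Diagonal Leading Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Steklov trajectory method follows the minimizer of a convexified polynomial as the averaging window shrinks to a point. For $f(x)=\sum_i a_ix_i^4+x^\top Bx+d^\top x$ with $a_i>0$, it is known to find the global minimizer for almost every $d$ when $B$ is diagonal. We determine all pairs $(a,B)$ for which this remains true. Besides separable variables and convex problems there is just one further family, described by disjoint pairs of symmetric variables and an explicit matrix inequality. For every other $(a,B)$, however small the cross terms, there is a nonempty open set of $d$ for which no continuous path of stationary points reaches window size zero. Other centrally symmetric kernels gain nothing beyond a rescaling of the variables. Finally, we fix $n$ and a generic diagonal part, and take cross terms of size $\varepsilon$ and $d$ uniform in $[-1,1]^n$. The method then breaks down with probability $K_3\varepsilon^3+o(\varepsilon^3)$, and returns a non-global minimizer without warning with probability $K_1\varepsilon+o(\varepsilon)$. Both constants are explicit.

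## 1 Introduction

Polynomials of the form

$$f(x)=\sum_{i=1}^n a_ix_i^4+x^\top Bx+d^\top x,\qquad a_i>0,\quad B=B^\top=(b_{ij}), \tag{1}$$

are a standard test class in global quartic optimization [8]. They also arise as the energies of soft-spin Ising machines [4, 10]. In [3], Burachik and Kaya propose to minimize a quartic by averaging it over a cube large enough to make it convex, and then tracking the minimizer as the cube shrinks.

In [2], Arıkan, Burachik and Kaya prove that this method finds the global minimizer of a univariate quartic whose depressed form has a nonzero linear term. Wang [9] studies when the analogous Gaussian method succeeds for univariate polynomials. In several variables, the convergence guarantee of [3] covers only separable problems. That paper gives a numerical counterexample of the form (1) with $n=2$, suggests that small cross terms favour success, and reports low failure rates on random instances. It asks which non-separable problems the method can solve.

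It is classical that a branch of local minimizers can end at a fold, and that folds appear when a pitchfork is perturbed [5, 6]. Bifurcations of (1) along closely related paths have been studied for particular networks [4, 7] and for random ones [10]. As far as we know, no earlier work decides, for given $a$ and $B$, whether failure can occur.

In the present paper we settle this question for the family (1). Theorem 1 gives an explicit condition on $(a,B)$, which we call *admissibility*. If it holds, the method returns the global minimizer for every $d$ outside at most $n$ hyperplanes. If it fails, the trajectory does not exist for a nonempty open set of $d$. Two special cases show how little room there is for improvement.

* If the $a_i$ are pairwise distinct, the admissible problems are exactly the sums of a separable problem and a convex problem in disjoint sets of variables.
* If $n=2$, a non-separable, nonconvex problem is admissible exactly when $a_1=a_2$ and $\frac23|b_{12}|\le b_{11}=b_{22}<|b_{12}|$.

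Corollary 1 extends the classification to other centrally symmetric kernels. Theorem 2 computes the two failure rates for small cross terms, in fixed dimension and with a generic diagonal part. The failures that a gradient test can detect turn out to be a vanishing fraction of all failures.

The paper is organized as follows. Section 2 defines admissibility. Section 3 develops criteria for the trajectory to fold. Section 4 proves the classification and gives examples. Section 5 treats small cross terms, and Section 6 concludes.

## 2 Steklov Convexification and Admissible Couplings

The *Steklov function* $\mu_f(x,t)$ is the mean of $f$ over the cube $x+[-t,t]^n$. For (1), integration gives (see [3, Theorem 1])

$$\mu_f(x,t)=f(x)+2t^2\sum_{i=1}^n a_ix_i^2+(\text{a function of }t). \tag{2}$$

The *trajectory method* [3, Algorithm 1] chooses $t_0>0$ with $\mu_f(\cdot,t_0)$ convex and computes its minimizer. From that point it solves $\nabla_{xx}\mu_f\,\dot x+\nabla_{tx}\mu_f=0$ for decreasing $t$, and it reports $\lim_{t\to0^+}x(t)$. Any solution is a continuous curve on which $\nabla_x\mu_f=0$.

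**Definition 1.** An index $i$ is *isolated* if $b_{ij}=0$ for all $j\ne i$. A pair $\{i,j\}$ with $b_{ij}\neq0$ is a *mirror pair* of $(a,B)$ if, with $\sigma:=\operatorname{sgn}b_{ij}$,

$$a_i=a_j,\qquad b_{ii}=b_{jj}<|b_{ij}|,\qquad b_{li}=\sigma b_{lj}\quad\text{for all }l\ne i,j.$$

Thus the reflection $(x_i,x_j)\mapsto(\sigma x_j,\sigma x_i)$ preserves $f(x)-d^\top x$, and its normal is a direction of negative curvature of $B$.

**Definition 2.** Given a family $\mathcal P$ of disjoint mirror pairs, form $\widehat B$ from $B$ by deleting the isolated rows and columns and, for each $\{i,j\}\in\mathcal P$, replacing $b_{ij}$ and $b_{ji}$ by

$$5\operatorname{sgn}(b_{ij})\,b_{ii}-4b_{ij}.$$

We call $(a,B)$ *admissible* if $\widehat B\succeq0$ for some, possibly empty, family $\mathcal P$. An empty matrix counts as positive semidefinite.

It costs nothing to treat $f(x)+t^2\sum_i w_ix_i^2$ with arbitrary weights $w_i>0$. Put $s:=t^2$ and take $\sqrt{2w_i}\,x_i$ as new variables, again called $x_i$. The function becomes

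$$F(x,s):=\frac14\sum_{i=1}^n c_ix_i^4+\frac12x^\top(M+sI)x-h^\top x, \tag{3}$$

where

$$c_i=\frac{a_i}{w_i^2},\qquad M_{ij}=\frac{b_{ij}}{\sqrt{w_iw_j}},\qquad h_i=-\frac{d_i}{\sqrt{2w_i}}. \tag{4}$$

In the Steklov case $w_i=2a_i$. Then $(c,M)$ and $(a,B)$ have the same mirror pairs, and $\widehat M$ is diagonally congruent to $\widehat B$. So one is admissible if and only if the other is.

Products, powers and quotients of vectors are taken componentwise. The Hessian of $F$ in $x$ is

$$H(x,s)=3\operatorname{diag}(cx^2)+M+sI.$$

Set $s_c:=-\lambda_{\min}(M)$. The function $F(\cdot,s)$ is convex if and only if $s\ge s_c$, and it is then strictly convex. We use two elementary facts repeatedly. A coercive, convex, real analytic function has only one minimizer. If the global minimizer of $F(\cdot,s)$ is unique for all $s$ in an interval, then it is continuous there.

## 3 Trajectories That Fold

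As is customary in path following [1], we replace the trajectory equation by the polynomial vector field

$$\dot x=\operatorname{adj}(H)\,x,\qquad \dot s=-\det H. \tag{5}$$

This field does not involve $h$. Since $H\dot x+x\dot s=0$, the gradient $\nabla_xF$ is constant on its orbits. The field is nonzero exactly where the Jacobian $[\,H\ \ x\,]$ of $\nabla_xF$ has rank $n$. Near such a point, the level set of $\nabla_xF$ is a smooth curve and coincides with a piece of the orbit.

**Definition 3.** We say that $(c,M)$ *folds* if some orbit segment of (5) lies in $\{s>0\}$, starts at a point with $s>s_c$, and ends at a point with $\det H<0$.

The minimizers of $F(\cdot,s)$ for $s>s_c$ lie on one orbit, so the starting value of $s$ may be taken as large as we wish. Changing the signs of variables affects neither folding nor admissibility.

**Lemma 1.** *If $(c,M)$ folds, there is a nonempty open set of $h$ such that, for every $\bar s\ge s_c$, no continuous $x:(0,\bar s]\to\mathbb R^n$ satisfies $\nabla_xF(x(s),s)=0$.*

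*Proof.* Let the segment start at $(x^0,s^0)$. By continuous dependence, the orbits starting at $(x,s^0)$ with $x$ near $x^0$ also satisfy Definition 3. Since $H(x^0,s^0)\succ0$, the vectors $h$ for which these points are stationary fill an open set.

Fix such an $h$, and let $(x_\ell,s_\ell)$, $0\le\ell\le\ell_1$, be its segment. The analytic function $s_\ell$ has negative derivative at $0$ and positive derivative at $\ell_1$. Hence it decreases strictly up to some $\ell_*$, where it has a strict local minimum.

Suppose that a curve $x(\cdot)$ as in the statement exists. Extend it to $(0,\infty)$ by the unique minimizers, so that it passes through the start of the segment. The field does not vanish on the segment, so near each of its points the orbit contains all stationary points. By continuity, $x(s_\ell)=x_\ell$ for $\ell\le\ell_*$. But $s_{\ell_*}>0$, and near $(x_{\ell_*},s_{\ell_*})$ there is no stationary point with $s<s_{\ell_*}$. This is a contradiction. $\square$

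**Lemma 2.** *Suppose that $(c,M)$ does not fold. Let $h$ and $s_1>0$ be such that $F(\cdot,s)$ has a unique global minimizer $x(s)$ for each $s\ge s_1$. Assume that $H(x(s),s)\succ0$ for $s>s_1$, and that the kernel of $H(x(s_1),s_1)$ is spanned by $u\neq0$. Then $u^\top x(s_1)=0$.*

*Proof.* At $s_1$ the matrix $\operatorname{adj}(H)$ is a positive multiple of $uu^\top$. If $u^\top x(s_1)\ne0$, the field is therefore nonzero on the whole graph of $x(\cdot)$. This graph is then an orbit, which reaches $(x(s_1),s_1)$ from $\{s>s_c\}$ in finite time. For small $\delta>0$ we have $\det H(x(s_1),s_1-\delta)<0$. By continuous dependence, the backward orbit of $(x(s_1),s_1-\delta)$ reaches $\{s>s_c\}$ within $\{s>0\}$. So $(c,M)$ folds, contrary to assumption. $\square$

A *subproblem* of $(c,M)$ is obtained by restricting $c$ and $M$ to a subset of the indices.

**Lemma 3.** *If a subproblem of $(c,M)$ folds, then so does $(c,M)$.*

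*Proof.* We may assume that only the index $n$ is omitted. Substitute $x_n=K+z$ and divide (5) by $3c_nK^2$. The result is polynomial in $x_1,\dots,x_{n-1},z,s$ and $1/K$.

As $K\to\infty$, the last row of $H$ divided by $3c_nK^2$ tends to $(0,\dots,0,1)$, and $x_n/(3c_nK^2)\to0$. By Cramer's rule, the limiting field is that of the subproblem together with $\dot z=0$. Take a segment of the subproblem as in Definition 3, starting above the value $s_c$ of the full problem. It persists for large $K$. $\square$

**Lemma 4.** *Let $n=3$, $c_1=c_2=c_3$ and $M=\omega\mathbf 1\mathbf 1^\top-\alpha I$ with $\omega,\alpha>0$. Then $(c,M)$ folds.*

*Proof.* After scaling $x$ we may take $c_i=1$. Put $x=\delta X$, $s=\alpha+\delta^2r$ and $\nu_i=3X_i^2+r$, so that $H=\omega\mathbf 1\mathbf 1^\top+\delta^2\operatorname{diag}(\nu)$. Write (5) in the variables $(X,r)$, divide by $\omega\delta^2$, and let $\delta\to0$. The limit is

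$$\dot X_1=\nu_3(X_1-X_2)+\nu_2(X_1-X_3)\ \ \text{(and cyclically)},\qquad \dot r=-(\nu_1\nu_2+\nu_1\nu_3+\nu_2\nu_3).$$

For $-1\le\xi<0$, consider the curve

$$X=(3+2\xi,\ 3-\xi,\ 3-\xi),\qquad r=-27-9\xi-3\xi^2-2/\xi.$$

On it,

$$\nu_2=\nu_3=-27\xi-2/\xi>0,\qquad 2\nu_1+\nu_2=27\xi+18\xi^2-6/\xi=-3\xi\,\frac{dr}{d\xi}.$$

So the curve is an orbit, with $\dot\xi=3\xi\nu_2<0$. We have $r>0$ for $\xi$ near $0$. At $\xi=-1$ we have $2\nu_1+\nu_2=-3$, so $\dot r>0$. For small $\delta$, the nearby orbit of (5) stays in $\{s>0\}$ and passes from $s>\alpha=s_c$ to a point with $\det H<0$. $\square$

The next result shows that only a symmetry can prevent folding.

**Proposition 1 (Rigidity).** *Let $n\ge2$. Suppose that the smallest eigenvalue of $M$ is negative and simple, and that its unit eigenvector $v$ has no zero entry. If $(c,M)$ does not fold, then $n=2$ and $\{1,2\}$ is a mirror pair.*

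*Proof.* We first note that

$$\liminf s^m\ge s_c\ \text{ and }\ H(x^m,s^m)\not\succ0\quad\Longrightarrow\quad (x^m,s^m)\to(0,s_c). \tag{6}$$

Indeed, $s^m\le s_c$, and there are unit vectors $u^m$ with

$$(u^m)^\top(M+s^mI)u^m+3\sum_ic_i(x_i^mu_i^m)^2\le0.$$

This forces $u^m\to v$ up to sign, and then $x^m\to0$. By (6), we can fix $s_-\in(0,s_c)$ such that $\{(x,s):s\ge s_-,\ H\not\succ0\}$ is compact and $M+s_-I$ is positive definite on $v^\perp$.

Fix $z\in v^\perp$ and put $h=\rho(M+s_cI)z+\eta v$, with $\rho>0$ small. For $s\ge s_-$, let $X(\xi,s)$ minimize $F(\cdot,s)$ on the hyperplane $v^\top x=\xi$, and let $\Phi(\xi,s)$ be the minimum value. Both are analytic, and neither $X$ nor $\Phi_{\xi\xi}$ depends on $\eta$. Moreover $\Phi_{\xi\xi}$ is the Schur complement in $H$ of its positive definite restriction to $v^\perp$, and $HX_\xi=\Phi_{\xi\xi}v$.

For each fixed $s\in(s_-,s_c)$ we have $X(0,s)\to0$ as $\rho\to0$, so $\Phi_{\xi\xi}(0,s)<0$ for small $\rho$. Hence the compact set $\{s\ge s_-,\ \Phi_{\xi\xi}\le0\}$ has a point $(\xi_\rho,s_\rho)$ with largest $s$, and $s_\rho\to s_c$. We have $\Phi_{\xi\xi}>0$ for $s>s_\rho$, while $\Phi_{\xi\xi}(\cdot,s_\rho)$ is nonnegative and vanishes at $\xi_\rho$.

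Choose $\eta$ so that $\Phi_\xi(\xi_\rho,s_\rho)=0$. Then Lemma 2 applies with $s_1=s_\rho$. Let $x$ and $u$ be the values of $X$ and $X_\xi$ at $(\xi_\rho,s_\rho)$. We have $Hu=0$, $v^\top u=1$, and

$$\sum_i x_iu_i=0,\qquad \sum_i c_ix_iu_i^3=0. \tag{7}$$

The first equation is Lemma 2. The second says that $\Phi_{\xi\xi\xi}=0$, as follows on differentiating $\Phi_{\xi\xi}=X_\xi^\top HX_\xi$.

Now let $\rho\to0$, so that $x\to0$ by (6). Let $R$ be the pseudoinverse of $M+s_cI$. The equation $Hu=0$ reads

$$(M+s_cI)u=(s_c-s_\rho)u-3cx^2u.$$

It gives, in turn, $u\to v$, then $s_c-s_\rho=O(\|x\|^2)$, and then $u=v-3R(cx^2v)+O(\|x\|^4)$. By (7), $v^\top x=O(\|x\|^3)$. Stationarity on the hyperplane gives $(M+s_cI)(x-\rho z)=O(\|x\|^3)$. Therefore

$$x=\rho z+O(\rho^3),\qquad u=v-3\rho^2R(cz^2v)+O(\rho^4).$$

To leading order, the second equation in (7) says that $z^\top(cv^3)=0$. Since $z\in v^\perp$ is arbitrary, $c_iv_i^2=\beta$ for all $i$ and some $\beta>0$. Combining the two equations in (7), we get

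$$0=\sum_i x_iu_i(c_iu_i^2-\beta)=-6\beta^2\rho^3\,z^\top R\,(z^2/v)+O(\rho^5).$$

So $z^\top R(z^2/v)=0$ for all $z\in v^\perp$. Take $z=e^i-v_iv$, where $e^i$ is the $i$th coordinate vector. Then

$$z^2/v=v_i^2\,v+\frac{1-2v_i^2}{v_i}\,e^i .$$

Since $Rv=0$, $Re^i=Rz$ and $z^\top Rz>0$, we obtain $v_i^2=\frac12$ for every $i$. Thus $n=2$ and $c_1=c_2$. Finally, as $v$ belongs to a simple, negative, smallest eigenvalue, $M_{12}\ne0$ and $M_{11}=M_{22}<|M_{12}|$. $\square$

## 4 The Classification

### 4.1 Eliminating the antisymmetric variables

Let $\mathcal P$ be a family of disjoint mirror pairs of $(c,M)$. After sign changes, $M_{ij}>0$ for each $\{i,j\}\in\mathcal P$. A *block* is a member of $\mathcal P$ or one of the remaining single indices. For a pair $k=\{i,j\}$, put

$$p_k=\frac{x_i+x_j}{\sqrt2},\quad q_k=\frac{x_i-x_j}{\sqrt2},\quad g_k=\frac{h_i-h_j}{\sqrt2},\quad \kappa_k=\frac{c_i}2,\quad \alpha_k=M_{ij}-M_{ii}>0.$$

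For a single index $k=\{i\}$, put $p_k=x_i$, $\kappa_k=c_i$ and $q_k=g_k=\alpha_k=0$. The change of variables is orthogonal. By the mirror property, there is a symmetric matrix $N$ such that

$$F=\tfrac12p^\top(N+sI)p-\bar h^\top p+\sum_k\psi_k,\qquad \psi_k=\frac{\kappa_k}4\,(p_k^4+6p_k^2q_k^2+q_k^4)+\frac{s-\alpha_k}2\,q_k^2-g_kq_k .$$

Here $\bar h$ and $g$ can be prescribed independently. For $m=1,5$ and $s\geq0$, define

$$L_m(s):=N+sI-m\operatorname{diag}\big((\alpha_k-s)_+\big).$$

Then $L_m(s')\succeq L_m(s)+(s'-s)I$ for $s'\ge s$. These matrices have the following interpretations.

**(A)** If no index is isolated, then $\widehat M\succeq0$ if and only if $L_5(0)\succeq0$. Indeed, passing from $M$ to $\widehat M$ adds $-5\alpha_k(p_k^2-q_k^2)$ to the quadratic form for each pair. The result is $p^\top L_5(0)p+4\sum_k\alpha_kq_k^2$.

**(B)** Choose one index from each block. If $s\le\alpha_k$ for all pairs $k$, then $L_1(s)$ is diagonally congruent to the principal submatrix of $M+sI$ on the chosen indices. To see this, set the other variables to zero, which means $q_k=\pm p_k$ for each pair.

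Assume now that $g_k\ne0$ for every pair, and drop the subscript $k$. The unique minimizer of $\psi$ in $q$ is the root of $\kappa q^3+(3\kappa p^2+s-\alpha)q=g$ that has the sign of $g$. With $\gamma:=g/(\kappa q^3)>0$, this equation reads

$$3\kappa p^2=\alpha-s+\kappa q^2(\gamma-1). \tag{8}$$

At the minimizer, $\psi_{pp}=3\kappa(p^2+q^2)$, $\psi_{pq}=6\kappa pq$ and $\psi_{qq}=\kappa q^2(\gamma+2)>0$. Hence $q$ is analytic in $(p,s)$ and even in $p$, and

$$q\,\frac{\partial q}{\partial p}=-\frac{6p}{\gamma+2}. \tag{9}$$

Let $\varphi:=\psi_{pp}-\psi_{pq}^2/\psi_{qq}$ be the second derivative of $\min_q\psi$ in $p$. Using (8) and the identity $(\gamma-1)(\gamma-10)+3(\gamma+2)=(\gamma-4)^2$, we find

$$\varphi=3\kappa q^2+3\kappa p^2\,\frac{\gamma-10}{\gamma+2}=(\alpha-s)\,\frac{\gamma-10}{\gamma+2}+\kappa q^2\,\frac{(\gamma-4)^2}{\gamma+2}. \tag{10}$$

For $s\le\alpha$, (10) gives $\varphi\ge-5(\alpha-s)$. For $s\ge\alpha$, the function $\psi$ is jointly convex, so $\varphi\ge0$. As $|p|\to\infty$ with $s$ bounded, we have $q\to0$ and $\gamma\to\infty$, so $\varphi\to+\infty$. For a single index, put $\varphi_k=3\kappa_kp_k^2$.

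The reduced function $\Phi(p,s):=\min_qF$ is thus analytic and coercive in $p$, and

$$\nabla_{pp}\Phi=N+sI+\operatorname{diag}(\varphi_k)\succeq L_5(s). \tag{11}$$

The constant $5$ is not an artefact of this estimate.

**Proposition 2 (Sharpness).** *If $L_1(s_*)\succ0$ and $L_5(s_*)\not\succeq0$ for some $s_*>0$, then $(c,M)$ folds.*

*Proof.* By Lemma 3, we may pass to a minimal set of blocks on which $L_5(s_*)\not\succeq0$. Choose $s'>s_*$ with $L_5(s')\not\succeq0$. By minimality, every proper principal submatrix of $L_5(s)$ is positive definite for $s\ge s'$.

We first choose $g$ so that $\nabla_{pp}\Phi(p,s')\not\succeq0$ for some $p$. For a pair with $\alpha_k>s'$, take $q_k$ and $\gamma_k$ small and positive, put $g_k=\gamma_k\kappa_kq_k^3$, and define $p_k$ by (8). By (10), $\varphi_k$ is then as close as we like to $-5(\alpha_k-s')$. For any other block take $p_k=0$, and for a pair also take $g_k>0$ small, so that $\varphi_k$ is close to $0$. The Hessian in (11) is then close to $L_5(s')$, as required. Keep this $g$ fixed.

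The set $Z:=\{(p,s):s\ge s',\ \nabla_{pp}\Phi\not\succ0\}$ is nonempty and closed, and it is bounded in $s$ by (11). It is also bounded in $p$. Otherwise some $\varphi_k\to\infty$ along a sequence in $Z$. Unit vectors of nonpositive curvature would then accumulate at a vector $u$ with $u_k=0$ and $u^\top L_5(s')u\le0$, which is impossible.

Let $(p^*,s_1)\in Z$ have largest $s$. Then $\nabla_{pp}\Phi\succ0$ everywhere for $s>s_1$, and $\Phi(\cdot,s_1)$ is convex. Its Hessian at $p^*$ is singular, and no nonzero kernel vector has a zero entry. So the kernel is spanned by a single vector $u$.

Suppose that $(c,M)$ does not fold. Let $p$ be any vector with $p_k=\pm p_k^*$ for all $k$. The Hessian of $\Phi(\cdot,s_1)$ is the same at $p$ as at $p^*$. Choose $\bar h$ so that $p$ minimizes $\Phi(\cdot,s_1)$. Then Lemma 2 applies, and the kernel of $H$ is spanned by the vector with components $u_k$ and $u_k\,\partial q_k/\partial p_k$. By (9),

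$$\sum_{k\text{ single}}p_ku_k+\sum_{k\in\mathcal P}p_ku_k\,\frac{\gamma_k-4}{\gamma_k+2}=0.$$

The signs of the $p_k$ are arbitrary and do not affect $\gamma_k$, so every term vanishes. Thus for each $k$, either $p_k=0$ and $\varphi_k\ge0$, or $\gamma_k=4$ and $\varphi_k=s_1-\alpha_k$. In both cases $\varphi_k\ge-(\alpha_k-s_1)_+$. Therefore

$$0=u^\top\nabla_{pp}\Phi\,u\ge u^\top L_1(s_1)u>0,$$

a contradiction. $\square$

### 4.2 The main theorem

**Theorem 1 (Classification).** *Let $f$ be as in (1), with $a$ and $B$ fixed.*

*(a) Suppose that $(a,B)$ is admissible. For every $d$ outside a union of at most $n$ hyperplanes, $\mu_f(\cdot,t)$ has a unique global minimizer $x(t)$ for all $t\ge0$, where $\mu_f(\cdot,0):=f$. It is continuous in $t$, and its Hessian is positive definite for $t>0$. The trajectory method follows $x(t)$ and returns the global minimizer of $f$.*

*(b) Suppose that $(a,B)$ is not admissible. There is a nonempty open set of $d$ such that, for every convexifying $t_0$, no continuous $x:(0,t_0]\to\mathbb R^n$ satisfies $\nabla_x\mu_f(x(t),t)=0$.*

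*Proof.* We prove both statements for (3), with arbitrary $(c,M)$.

(a) Exclude the hyperplanes $h_i=0$ for isolated $i$ and $g_k=0$ for $k\in\mathcal P$. An isolated variable decouples from the others. Its unique minimizer has the sign of $h_i$, and the second derivative there is $2c_ix_i^2+h_i/x_i>0$.

For the remaining variables, (A) and (11) give $\nabla_{pp}\Phi\succeq sI$ for $s\ge0$. So the minimizer is unique, and hence continuous, for $s\ge0$, and it is nondegenerate for $s>0$. By the implicit function theorem it solves the trajectory equation. That equation is regular along it, so the solution is unique.

(b) By Lemma 1, it suffices to show that if $(c,M)$ does not fold, then it is admissible. By Lemma 3, no subproblem folds, and we may delete the isolated indices. Call a pair *bad* if its $2\times2$ principal submatrix is not positive semidefinite.

*Step 1: all $M_{ii}\ge0$, and each bad pair is a mirror pair of its own subproblem.* Suppose that $b:=M_{ii}<0$, and take $j\neq i$ with $\omega:=|M_{ij}|>0$. By Proposition 1, $\{i,j\}$ is a mirror pair of its subproblem. For this subproblem and $0\le s\le\omega-b$,

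$$L_1(s)=2(b+s),\qquad L_5(s)=6(b+s)-4\omega.$$

Proposition 2 applies with $s_*$ slightly larger than $-b$, a contradiction. So the diagonal is nonnegative. A bad pair therefore has $M_{ij}\ne0$, and Proposition 1 applies to it.

*Step 2: the bad pairs are disjoint mirror pairs of $(c,M)$.* It is enough to prove this when $n=3$. Suppose that there is a bad pair, and let $-\alpha<0$ be the smallest eigenvalue of $M$.

If this eigenvalue is multiple, then $M+\alpha I=yy^\top$ for some vector $y$. Every $2\times2$ principal submatrix of $M$ then has the eigenvalue $-\alpha$, so all pairs are bad. By Step 1, the $c_i$ are equal and so are the $y_i^2\geq\alpha$. After sign changes, Lemma 4 shows that $(c,M)$ folds, a contradiction.

So the eigenvalue is simple. The support of its eigenvector cannot have size 1, by Step 1, or size 3, by Proposition 1. It is therefore a bad pair $k=\{i,j\}$. By Step 1, the eigenvector is proportional to $e^i-\operatorname{sgn}(M_{ij})e^j$. The third row of the eigenvalue equation now says that $k$ is a mirror pair of $(c,M)$, and $\alpha_k=\alpha$.

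Suppose that another pair is bad, with smallest eigenvalue $-\beta$. Then $0<\beta<\alpha$, because $-\alpha$ is simple. Take $\mathcal P=\{k\}$ and apply (B) to this other pair. We see that $L_1(s)\succ0$ for $s>\beta$, and that $L_1(\beta)$ has a kernel vector $u$ with no zero entry. Then

$$u^\top L_5(\beta)u=-4(\alpha-\beta)u_k^2<0.$$

Proposition 2 applies with $s_*$ slightly larger than $\beta$, a contradiction.

*Step 3: the matrix inequality.* Let $\mathcal P$ be the family of all bad pairs, and choose one index from each block. We claim that the principal submatrix of $M$ on the chosen indices is positive semidefinite.

If not, it contains a minimal principal submatrix that is not positive semidefinite, of size at least 2 by Step 1. By minimality, no eigenvector for its smallest eigenvalue has a zero entry. In particular, that eigenvalue is simple. By Proposition 1 the submatrix belongs to a bad pair. But the chosen indices contain no bad pair, which proves the claim.

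By (B), $L_1(0)\succeq0$, so $L_1(s)\succ0$ for all $s>0$. By Proposition 2, $L_5(s)\succeq0$ for all $s>0$, and hence for $s=0$. By (A), $(c,M)$ is admissible. $\square$

### 4.3 Examples and other kernels

If the $a_i$ are pairwise distinct, there are no mirror pairs. The method then succeeds for almost every $d$ if and only if $B$ becomes positive semidefinite when its isolated indices are deleted.

**Example 1.** Let $n=2$, $b_{12}\ne0$ and $B\not\succeq0$. Admissibility means that $\{1,2\}$ is a mirror pair and $\big|5b_{11}-4|b_{12}|\big|\le b_{11}$. This is the condition stated in the Introduction. For instance,

$$x_1^4+x_2^4+b\,(x_1^2+x_2^2)+2x_1x_2+d^\top x$$

is nonconvex for $b<1$. The method minimizes it for almost every $d$ if and only if $b\ge2/3$.

**Example 2.** Let $n=2m$ and $a=\mathbf 1$. Put $b_{ii}=4$, put $b_{ij}=5$ on the pairs $\{1,2\},\{3,4\},\dots$, and put $b_{ij}=1$ otherwise. These pairs are mirror pairs, and $\widehat B-\mathbf 1\mathbf 1^\top$ is block diagonal with blocks $\left(\begin{smallmatrix}3&-1\\-1&3\end{smallmatrix}\right)$. So $(a,B)$ is admissible, although $B$ has no zero entry.

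For $d=0$, the points with $x_{2k-1}=-x_{2k}=\pm1/\sqrt2$ are stationary, with Hessian $6I+2B\succ0$. Hence $f$ has at least $2^m$ local minimizers for all small $d$. For almost all such $d$, the method selects the global one.

One might hope to do better with another window. Let $Z$ be a centrally symmetric random vector with finite fourth moments and $\mathbb EZ_i^2>0$. Up to a function of $t$,

$$\mathbb Ef(x+tZ)=f(x)+t^2\sum_iw_ix_i^2,\qquad w_i=6a_i\,\mathbb EZ_i^2 .$$

This includes Gaussian smoothing and averaging over balls or boxes.

**Corollary 1 (Other Kernels).** *Let $\widetilde B:=\big(b_{ij}/(a_ia_j)^{1/4}\big)$. If $(\mathbf 1,\widetilde B)$ is admissible, the conclusion of Theorem 1(a) holds for the box whose sides are proportional to $a_i^{-1/4}$. Otherwise, the conclusion of Theorem 1(b) holds for every $Z$ as above.*

*Proof.* Up to a scaling of $t$, this box has $w_i=\sqrt{a_i}$, for which (4) gives $(c,M)=(\mathbf 1,\widetilde B)$. For general weights, $\widetilde B=DMD$ with $D=\operatorname{diag}(c_i^{-1/4})$, and $D$ is constant on each mirror pair of $(c,M)$. So if $(c,M)$ is admissible, then so is $(\mathbf 1,\widetilde B)$. Both claims now follow from the proof of Theorem 1. $\square$

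## 5 Small Cross Terms

Theorem 1(b) does not say how large the set of bad linear terms is. We now measure it near the separable case. Fix $a$, the diagonal entries $b_{ii}$, and a symmetric matrix $J$ with zero diagonal. Let $B=\operatorname{diag}(b_{ii})+\varepsilon J$, and let $d$ be uniform on $[-1,1]^n$.

We return to the original variables, keep $s=t^2$, and put

$$\theta_i=-\frac{b_{ii}}{2a_i},\qquad r_i=-\frac{d_i}{4a_i},\qquad W_{ij}=-\frac{J_{ij}}{2a_i}.$$

By (2), the stationary points of $\mu_f$ are the solutions of

$$x_i^3+(s-\theta_i)x_i=r_i+\varepsilon(Wx)_i,\qquad i=1,\dots,n. \tag{12}$$

The Hessian is $4\operatorname{diag}(a)\,(\operatorname{diag}(\nu)-\varepsilon W)$, where $\nu_i=3x_i^2+s-\theta_i$. Let $y_j(s)$ be the root of $y^3+(s-\theta_j)y=r_j$ that has the sign of $r_j$. Thus $y(s)$ is the trajectory for $\varepsilon=0$.

We say that the method *breaks down* if the Hessian along the trajectory becomes singular at some $s\ge0$. It *fails silently* if it does not break down but ends at a local minimizer that is not global.

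**Theorem 2 (Failure Rates).** *Assume that the $\theta_i$ are nonzero and distinct. As $\varepsilon\to0^+$,*

$$\Pr(\text{silent failure})=K_1\varepsilon+o(\varepsilon),\qquad \Pr(\text{breakdown})=K_3\varepsilon^3+o(\varepsilon^3),$$

*where*

$$K_1=\sum_{i:\,\theta_i>0}\mathbb E\Big|\sum_{j\neq i}J_{ij}\big(y_j(0)-y_j(\theta_i)\big)\Big|,\qquad K_3=\sum_{i:\,\theta_i>0}\frac1{4a_i^2}\,\mathbb E\Big|\sum_{j\ne i}J_{ij}\,y_j'(\theta_i)\Big|^3 .$$

*Both constants are positive if $J_{ij}\ne0$ for some $i,j$ with $b_{ii}<0$.*

*Proof.* All constants below depend only on $a$, the $b_{ii}$ and $J$. The solutions of (12) with $s\ge0$ are uniformly bounded, so $|\varepsilon(Wx)_j|\le C\varepsilon$. Fix $\delta>0$ with $3\delta$ smaller than all $|\theta_i|$ and all $|\theta_i-\theta_j|$, $i\ne j$.

*Step 1: locating the breakdown.* For $s\ge\theta_j+\delta$, let $Y_j(s,r)$ be the only real root of $y^3+(s-\theta_j)y=r$. For $s\le\theta_j-\delta$, given a sign $\sigma_j$, let it be the largest root if $\sigma_j=1$ and the smallest if $\sigma_j=-1$. In this case we restrict to $\sigma_jr\ge-\delta^{3/2}/4$. On bounded sets these functions have bounded derivatives, and $3Y_j^2+s-\theta_j$ is bounded away from zero.

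Before breakdown, $\nu_j>0$. So for $s\le\theta_j$, the coordinate $x_j$ is nonzero and keeps its sign. By (12), that sign is

$$\sigma_j=\operatorname{sgn}\big(r_j+\varepsilon(Wx(\theta_j))_j\big). \tag{13}$$

In particular $\sigma_jr_j\ge-C\varepsilon$, and for small $\varepsilon$,

$$x_j=Y_j\big(s,\,r_j+\varepsilon(Wx)_j\big)\qquad\text{whenever }|s-\theta_j|\ge\delta. \tag{14}$$

Hence breakdown can occur only within $\delta$ of some $\theta_i>0$.

*Step 2: the breakdown rate.* Fix such an $i$, the values $r_j$ for $j\ne i$, and signs $\sigma_j$ with $\sigma_jr_j\ge-C\varepsilon$ for $\theta_j>\theta_i$. For $|s-\theta_i|\le2\delta$, the equations (14) with $j\ne i$ are a contraction. They determine these $x_j$ as smooth functions of $s$ and $\varepsilon\xi$, where $\xi:=x_i$. The remaining equation is

$$G(\xi,s):=\xi^3+(s-\theta_i)\xi-\varepsilon\,\chi(s,\varepsilon\xi)=r_i .$$

Here $\chi=(Wx)_i$ does not depend on $r_i$, and its derivatives up to order three are uniformly bounded. By the Schur complement, the Hessian is positive definite if and only if $G_\xi>0$, and singular if and only if $G_\xi=0$.

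We have $G_{\xi s}=1+O(\varepsilon^2)$. So the zeros of $G_\xi$ with $|s-\theta_i|\le\delta$ lie on a curve

$$s=S(\xi)=\theta_i-3\xi^2+O(\varepsilon^2),\qquad \xi^2\le\delta/2,\qquad S'=-G_{\xi\xi}/G_{\xi s}.$$

Along this curve, $G_{\xi\xi}=6\xi+O(\varepsilon^3)$ has derivative $6+O(\varepsilon)$, and $G_s=\xi-\varepsilon\chi_s$ has derivative $1+O(\varepsilon)$. Their unique zeros are, respectively,

$$\xi_1=O(\varepsilon^3),\qquad \xi_2=\varepsilon\chi_s(\theta_i,0)+O(\varepsilon^2).$$

The function $\eta(\xi):=G(\xi,S(\xi))$ therefore satisfies

$$\eta'=G_sS'=-(6+O(\varepsilon))(\xi-\xi_1)(\xi-\xi_2).$$

Let $\Lambda$ be the image under $\eta$ of the interval between $\xi_1$ and $\xi_2$. It has length $(1+O(\varepsilon))|\xi_2-\xi_1|^3$, and it lies within $O(\varepsilon^2)$ of $-\varepsilon\chi(\theta_i,0)$.

At a point of the curve with $G_sG_{\xi\xi}>0$, the variable $s$ has a strict local maximum on the level set of $G$. The trajectory cannot arrive at such a point. So breakdown near $\theta_i$ forces $r_i\in\Lambda$.

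Conversely, suppose that the trajectory reaches $\theta_i+\delta$ with the chosen signs, and that $r_i=\eta(\xi_*)$ with $\xi_1<\xi_*<\xi_2$. The opposite ordering is symmetric. At $s=S(\xi_1)$, the function $G(\cdot,s)$ is increasing and $G(\xi_1,s)<r_i$, so the trajectory has $\xi>\xi_1$. For smaller $s$, the condition $G_\xi>0$ keeps it to the right of the curve. At $s=S(\xi_*)$ we have $G>r_i$ for all $\xi>\xi_*$, so it has broken down by then.

There are at most $2^n$ choices of signs, and $r_i$ has density $2a_i$. Given the other $r_j$, the probability of breakdown near $\theta_i$ is thus $O(\varepsilon^3)$, uniformly.

Now fix nonzero $r_j$, $j\ne i$, and let $\varepsilon\to0$. Eventually $\sigma_j=\operatorname{sgn}r_j$, and there is no breakdown near any other $\theta_j$, since that would require $r_j=O(\varepsilon)$. Also $\chi_s(\theta_i,0)\to(Wy'(\theta_i))_i$. The conditional probability divided by $\varepsilon^3$ therefore tends to $2a_i|(Wy'(\theta_i))_i|^3$. Dominated convergence and summation over $i$ give $K_3$.

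*Step 3: the silent failure rate.* Let $x^*$ be any global minimizer of $f$. It has $\nu_j\ge0$, so $x_j^*\ne0$ when $\theta_j>0$. Comparing $f(x^*)$ with its value after a sign change of $x_j^*$ gives

$$x_j^*\,\big(r_j+\varepsilon(Wx^*)_j\big)\ge0. \tag{15}$$

Thus $x^*$ solves (14) at $s=0$, with the signs $\sigma_j^*=\operatorname{sgn}x_j^*$. That system is a contraction, so $x(0)=x^*$ if and only if $\sigma_j=\sigma_j^*$ for all $j$ with $\theta_j>0$. By (13) and (15), these signs can differ only if $|r_j|\le C\varepsilon$. The probability that two indices satisfy this inequality is $O(\varepsilon^2)$.

Fix $i$ with $\theta_i>0$ and nonzero $r_j$, $j\ne i$. Put $r_i=\varepsilon\zeta$ with $|\zeta|\le C$, and let $\varepsilon\to0$. For $j\neq i$, the limits of $x_j(\theta_i)$ and $x_j^*$ are $y_j(\theta_i)$ and $y_j(0)$. For all but two values of $\zeta$, we eventually have $r_i\notin\Lambda$ and

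$$\sigma_i=\operatorname{sgn}\big(\zeta+(Wy(\theta_i))_i\big),\qquad \sigma_i^*=\operatorname{sgn}\big(\zeta+(Wy(0))_i\big).$$

These signs differ on an interval of $\zeta$ of length $|(W(y(0)-y(\theta_i)))_i|$. Since $\zeta$ has density $2a_i\varepsilon$, dominated convergence gives $K_1$.

Finally, $y_j'=-y_j/(3y_j^2+s-\theta_j)$ is almost surely nonzero and of constant sign. Each inner sum in $K_1$ and $K_3$ consists of independent symmetric terms, and the $j$th term is almost surely nonzero when $J_{ij}\ne0$. This proves positivity. $\square$

**Remark 1.** In the random experiment of [3, Section 4.2.2], a run is counted as a failure when its final gradient is large. As noted there, the other runs are certified only as locally optimal. If the cross terms are drawn from $[-\varepsilon,\varepsilon]$, Theorem 2 applies to almost every draw of $a$, the $b_{ii}$ and $J$. Whenever some $b_{ii}<0$, the silent failures, which this test cannot see, outnumber the breakdowns by a factor of order $\varepsilon^{-2}$. By Fatou's lemma, for each fixed $n\ge2$ and small $\varepsilon$, the unconditional probabilities are at least positive multiples of $\varepsilon$ and $\varepsilon^3$, respectively.

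## 6 Conclusion

For quartics of the form (1), we have found exactly how far the separable guarantee for the Steklov trajectory method extends, when it is required for almost every linear term. It extends to convex couplings and to mirror pairs satisfying $\widehat B\succeq0$, and no further. In every other case the required path does not exist for an open set of linear terms, so a better ODE solver cannot help. Near a generic separable problem, the dominant error is a regular trajectory that ends in the wrong well. Continuation through folds would not remove that error.

The classification leaves room for guarantees on restricted sets of linear terms. It also relies on the diagonal leading form, and we do not know the corresponding answer for general quartics. The dependence of the failure rates on $n$, for cross terms of fixed size, remains open as well.
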